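# Power-law covariance eigenvalues in Hilbert spaces: minimax rates up to and beyond the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately each eigenvalue of a covariance operator can be estimated from $n$ i.i.d. observations. We assume that the kurtosis is bounded and that the gaps $\lambda_j-\lambda_{j+1}$ are of order $j^{-\alpha-1}$, with known constants and a known exponent $\alpha>1$. Up to constant factors, the minimax relative error on $\lambda_i$ is $n^{-1/2}$ for $i\le\sqrt n$, then $(i/n)/\log(ei^2/n)$ for $\sqrt n\le i\le n$, and $\min\{1,(i/n)^{\alpha/2}/\log(en)\}$ for $i\ge n$. The first $i$ eigenvalues can therefore be estimated consistently, in relative error, if and only if $i=o(n(\log n)^{2/\alpha})$, although the data span at most $n$ dimensions. The estimator counts eigenvalues through a smooth spectral cut-off. The lower bounds already hold for Gaussian laws, provided the constants defining the class are large enough.

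## 1. Introduction

In Principal Component Analysis (PCA), the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of the covariance operator $\Sigma$ measure the variance carried by each component and guide the choice of how many to keep. In a Hilbert space there are infinitely many of them. We ask how many can be learned from $n$ observations, and with what precision.

Our starting point is the work of Giulini [7]. Under bounded kurtosis she estimates the eigenvalues robustly, and she uses the result to control a smooth cut-off $f(\Sigma)$, which replaces the usual spectral projector. When $\lambda_j\asymp j^{-\alpha}$, her bound on the relative error for $\lambda_i$ is of order $(i^\alpha/n)^{1/2}$, so it covers about $n^{1/\alpha}$ eigenvalues.

Estimators of $\Sigma$ with optimal operator norm error are now known (Abdalla, Zhivotovskiy [1], Oliveira, Rico [13]), but through Weyl's inequality they do not extend this range. Relative bounds do better. The estimator of Ostrovskii and Rudi [14] gives $(i/n)^{1/2}$ up to logarithms; see also Barzilai, Shamir [3]. For regularly spaced spectra, Jirak and Wahl [9] show that the empirical eigenvalues attain $n^{-1/2}$ as long as $i\log i\lesssim\sqrt n$.

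Another line of work estimates the spectrum as a distribution. Kong and Valiant [11] use unbiased estimates of spectral moments to recover it from fewer observations than dimensions. Their loss is the average absolute error, and their data are linear images of vectors with independent coordinates. Koltchinskii [10] studies trace functionals of Gaussian covariance operators. For quantum states, Bakshi, Singh and Tan [2] obtain optimal logarithmic gains from Chebyshev moments and Efron–Stein decompositions.

We find the minimax relative error of every individual eigenvalue, logarithmic factors included, under bounded kurtosis and two-sided power-law bounds on the gaps. Two features are, to our knowledge, new. Between $i=\sqrt n$ and $i=n$, the error is the square of the perturbation bound $(i/n)^{1/2}$, divided by a logarithm. Moreover, consistency continues past the rank of the sample and stops exactly at the order $n(\log n)^{2/\alpha}$. This second phenomenon persists without any assumption on the gaps if the error is averaged over a block of indices.

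The method reverses the order of [7]. We first estimate the trace of a smooth cut-off, without bias, and then deduce the eigenvalues. The cut-offs are polynomials whose degree may be proportional to $n$, while only four moments are available. We control the variance by adapting the barrier argument of Batson, Spielman and Srivastava [4]. Barriers were brought to covariance estimation by Srivastava and Vershynin [16], and a version in terms of stable rank appears in Cohen, Nelson, Woodruff [6].

The lower bound combines moment matching (Lepski, Nemirovski, Spokoiny [12], Wu, Yang [17]) with a second moment computation of the kind used for spiked models (Cai, Ma, Wu [5]). The additional step is to hide an eigenvalue among prescribed, distinct eigenvalues.

Section 2 states the results and Section 3 constructs the estimator. The proofs are collected in Section 4, and Appendix A describes the polynomial cut-offs.

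## 2. Estimation of the eigenvalues

### 2.1. Background

Let $\mathcal H$ be a real separable Hilbert space of infinite dimension. Let $X\in\mathcal H$ be a centered random vector of law $\mathrm P$ with $\mathbb E\|X\|^2<\infty$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $\Sigma=\mathbb E[X\otimes X]$. We assume that, for some $\kappa\ge3$,
$$
\mathbb E\langle X,u\rangle^4\le\kappa\langle\Sigma u,u\rangle^2,\qquad u\in\mathcal H. \tag{2.1}
$$
An unknown mean can be removed, as in [7], by using differences $(X-X')/\sqrt2$ of independent observations. These again satisfy (2.1).

Fix $\alpha>1$ and $A>1$. We call $\mathcal D$ the set of laws satisfying (2.1) and
$$
A^{-1}j^{-\alpha}\le\lambda_j\le Aj^{-\alpha},\qquad j\ge1.
$$
We call $\mathcal R\subset\mathcal D$ the subset on which, in addition,
$$
A^{-1}j^{-\alpha-1}\le\lambda_j-\lambda_{j+1}\le Aj^{-\alpha-1},\qquad j\ge1 .
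$$
This is the two-sided form of a spacing condition common in functional data analysis (Hall, Horowitz [8]). Nothing is assumed about the eigenvectors.

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $\alpha,A,\kappa$.

### 2.2. Main results

For integers $n,i\ge1$, define
$$
\rho_{n,i}=
\begin{cases}
n^{-1/2}, & i\le\sqrt n,\\[1mm]
\dfrac{i/n}{\log(ei^2/n)}, & \sqrt n\le i\le n,\\[3mm]
\min\Bigl\{1,\dfrac{(i/n)^{\alpha/2}}{\log(en)}\Bigr\}, & i\ge n.
\end{cases}
$$
Note that $cn^{-1/2}\le\rho_{n,i}\le1$, and that changing $n$ by a bounded factor changes $\rho_{n,i}$ by a bounded factor.

**Theorem 2.1.** *Let $\alpha>1$ and $\kappa\ge3$. There is $A_0(\alpha)$ such that, for $A\ge A_0(\alpha)$ and all $n,i\ge1$,*
$$
c\,\rho_{n,i}\le\inf_{\widehat\lambda_i}\ \sup_{\mathrm P\in\mathcal R}\ \mathbb E\,\frac{|\widehat\lambda_i-\lambda_i|}{\lambda_i}\le C\,\rho_{n,i},
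$$
*where the infimum is over all estimators based on $n$ i.i.d. observations. The upper bound holds for every $A>1$. The lower bound holds even if the supremum is restricted to Gaussian laws.*

The two bounds are proved in Sections 4.5 and 4.6. They determine the number of eigenvalues that can be learned.

**Corollary 2.1.** *Let $A\ge A_0(\alpha)$, and let $(i_n)$ be a sequence of positive integers. There exist estimators with*
$$
\sup_{\mathrm P\in\mathcal R}\mathbb E\max_{j\le i_n}\bigl|\widehat\lambda_j/\lambda_j-1\bigr|\longrightarrow0
$$
*if and only if $i_n=o\bigl(n(\log n)^{2/\alpha}\bigr)$.*

Past the sample size, the upper bound holds on average without any eigengap.

**Proposition 2.1.** *For $i\ge n$, there exist estimators such that*
$$
\sup_{\mathrm P\in\mathcal D}\ \frac1i\sum_{i/2<j\le i}\mathbb E\,\frac{|\widehat\lambda_j-\lambda_j|}{\lambda_j}\le C\rho_{n,i}.
$$

The usual median device gives exponential confidence and tolerance to outliers.

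**Corollary 2.2.** *Let $q\le n$ be odd. There is an estimator such that, for every $\mathrm P\in\mathcal R$, with probability at least $1-e^{-q/13}$,*
$$
|\widehat\lambda_i-\lambda_i|\le C\lambda_i\,\rho_{\lfloor n/q\rfloor,i},
$$
*even if fewer than $q/4$ observations are replaced by arbitrary vectors.*

Proposition 2.1 is proved in Section 4.5 and the corollaries in Section 4.7. We do not claim that the dependence on $q$ is optimal. Our estimators use $\alpha,A,\kappa$, and we make no claim about their computational cost.

## 3. Counting eigenvalues with a smooth cut-off

Let $\mathcal N(x)=\#\{j:\lambda_j>x\}$. If a polynomial $f$ is close to the indicator of $(x,\infty)$, then $\operatorname{Tr}f(\Sigma)$ is close to $\mathcal N(x)$. For $f(t)=\sum_{l=1}^pa_lt^l$ with $p\le n$, this trace has the unbiased estimator
$$
U_n(f)=\sum_{l=1}^pa_l\frac{(n-l)!}{n!}\sum_{j_1,\dots,j_l\text{ distinct}}\langle X_{j_1},X_{j_2}\rangle\langle X_{j_2},X_{j_3}\rangle\cdots\langle X_{j_l},X_{j_1}\rangle .
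$$
These are the cycle statistics of [11], averaged over all orderings. For complex $z$ outside the spectrum of $\Sigma$, put
$$
B_z=\Sigma(z-\Sigma)^{-1},\qquad b_k(z)=\|B_z\|_{HS}^2+k\|B_z\|^2 .
$$

**Proposition 3.1.** *Assume only (2.1), and let $p\le n/2$. For any simple closed contours $\Gamma_2,\dots,\Gamma_p$ surrounding $[0,\lambda_1]$,*
$$
\|U_n(f)-\operatorname{Tr}f(\Sigma)\|_{L^2}\le\sqrt{\frac{2\kappa}n}\sum_j\lambda_j|f'(\lambda_j)|+\sum_{k=2}^p\oint_{\Gamma_k}\Bigl(\frac{4\kappa\,b_k(z)}n\Bigr)^{k/2}|f'(z)|\,|dz| .
$$

The proof is in Section 4.2. The order $k$ multiplies only the operator norm of $B_z$, not its Hilbert–Schmidt norm. This is what allows us to reach the exact logarithmic factors.

A polynomial of admissible degree cannot resolve $\lambda_i$ when $\lambda_1/\lambda_i$ is too large. We therefore compress the top of the spectrum using a rough preliminary estimate. As in [7], it is obtained by fitting a quadratic form to truncated directional estimates.

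**Proposition 3.2.** *There is an absolute constant $C_0$ with the following property. Given $y>0$ and an integer $r\le n/(C_0\kappa)$, there is a non-negative estimator $S$ of rank at most $r$ such that, whenever (2.1) holds and $\sum_j\lambda_j/(\lambda_j+y)\le r/17$,*
$$
\tfrac12(\Sigma+y)\preceq S+y\preceq2(\Sigma+y) \tag{3.1}
$$
*with probability at least $1-\exp(-n/(C_0\kappa^2))$.*

A constant factor in (3.1) is enough, because the next transformation preserves the count exactly. The underlying fact is Ostrowski's quantitative form of Sylvester's law of inertia [15].

**Lemma 3.1.** *Let $S\succeq0$ be a fixed operator of rank at most $r$ satisfying (3.1). Let $0<x\le y$ and $\tau=x/y$. With $Z\sim N(0,S)$ independent of $X$, put*
$$
X^{(x)}=(S+y)^{-1/2}(X+\sqrt\tau\,Z).
$$
*Then $X^{(x)}$ satisfies (2.1), and the eigenvalues $\mu_j$ of its covariance satisfy*
$$
\mu_1\le3,\qquad\mu_{j+r}\le\lambda_j/y,\qquad\mu_j-\tau=\zeta_j\,\frac{\lambda_j-x}{\lambda_j+y}\quad\text{with }\zeta_j\in[\tfrac12,2].
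$$
*In particular $\#\{j:\mu_j>\tau\}=\mathcal N(x)$.*

Both statements are proved in Section 4.3.

Now fix $i$. For $\mathrm P\in\mathcal D$, the interval $I_i=[A^{-1}i^{-\alpha},2^\alpha Ai^{-\alpha}]$ contains every $\lambda_j$ with $i/2<j\le i$. For $x\in I_i$ and $0<s\le1$, set
$$
\Delta_s(x)=is^2+\sum_{j:\lambda_j\ge x/2}\Bigl(1+\frac{|\lambda_j/x-1|}{s}\Bigr)^{-2}.
$$
The sum is a smoothed count of the eigenvalues within relative distance $s$ of $x$. The eigenvalues that enter it have index at most $Ci$. On $\mathcal R$ they are therefore $ci^{-\alpha-1}$-separated, which gives
$$
\Delta_s(x)\le C(1+is),\qquad\mathrm P\in\mathcal R. \tag{3.2}
$$

**Proposition 3.3.** *From $2n$ observations one can construct a jointly measurable random function $\widehat{\mathcal N}$ on $I_i$ with the following property. Suppose that $\mathrm P\in\mathcal R$, or that $\mathrm P\in\mathcal D$ and $i\ge n$. Then there is an event $\Omega$ of probability at least $1-e^{-cn}$ such that, with $\rho=\rho_{n,i}$,*
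$$
\bigl\|(\widehat{\mathcal N}(x)-\mathcal N(x))\mathbf 1_\Omega\bigr\|_{L^2}\le C\Delta_\rho(x),\qquad x\in I_i .
$$

The construction is given in Section 4.4. It computes $S$ from one half of the sample and applies $U_n$ to the transformed second half. Our estimator is
$$
\widehat\lambda_j=\min I_i+\int_{I_i}\mathbf 1\{\widehat{\mathcal N}(x)>j-\tfrac12\}\,dx,\qquad i/2<j\le i. \tag{3.3}
$$
With $\mathcal N$ in place of $\widehat{\mathcal N}$, this formula returns $\lambda_j$. The auxiliary Gaussian variables can be averaged out without increasing the risk.

## 4. Proofs

### 4.1. Some technical results

Let $\xi\in\mathbb R^d$ satisfy $\mathbb E\xi\xi^\top=I$ and (2.1). For a non-negative Hermitian matrix $Q$, diagonalizing $\operatorname{Re}Q$ and using Minkowski's inequality gives $\|\xi^\top Q\xi\|_{L^2}\le\sqrt\kappa\operatorname{Tr}Q$. Hence, for two such matrices,
$$
\mathbb E\bigl[(\xi^\top Q\xi)(\xi^\top Q'\xi)\bigr]\le\kappa\operatorname{Tr}Q\,\operatorname{Tr}Q'. \tag{4.1}
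$$

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_k$ be independent copies of $\xi$, let $B$ be a complex matrix, and let $\psi_j\in\mathbb C^d$ be a function of $(\xi_l)_{l\ne j}$. Then*
$$
\mathbb E\Bigl\|\sum_{j=1}^kB\xi_j\xi_j^\top\psi_j\Bigr\|^2\le2\kappa\bigl(\|B\|_{HS}^2+k\|B\|^2\bigr)\sum_{j=1}^k\mathbb E\|\psi_j\|^2 .
$$

*Proof.* Assume $B\ne0$, and put $F=BB^*$ and $y_j=B\xi_j$. Starting from $H_0=I$, define
$$
G_j=(H_{j-1}+I/k)^{-1},\qquad\delta_j=\operatorname{Tr}F(H_{j-1}^{-1}-G_j),\qquad Q_j=G_j+\delta_j^{-1}G_jFG_j,
$$
$$
w_j=y_j^*Q_jy_j,\qquad H_j=H_{j-1}+I/k-y_jy_j^*/w_j .
$$
The last term is omitted when $y_j=0$.

Suppose that $H_{j-1}\succ0$. Then $\delta_j\ge k^{-1}\operatorname{Tr}FG_j^2>0$. If $y_j\neq0$, then $B^*G_jy_j\ne0$, since its inner product with $\xi_j$ is $y_j^*G_jy_j>0$. Thus $w_j>y_j^*G_jy_j$. The Sherman–Morrison formula shows that $H_j\succ0$ and
$$
\operatorname{Tr}FH_j^{-1}=\operatorname{Tr}FG_j+\frac{y_j^*G_jFG_jy_j}{w_j-y_j^*G_jy_j}=\operatorname{Tr}FG_j+\delta_j=\operatorname{Tr}FH_{j-1}^{-1}.
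$$
If $y_j=0$, this trace decreases. By induction, $\operatorname{Tr}FG_j\le\operatorname{Tr}F$ for every $j$. Since $\operatorname{Tr}FG_jFG_j\le\|F\|\operatorname{Tr}FG_j^2$, we obtain
$$
\operatorname{Tr}B^*Q_jB\le\|B\|_{HS}^2+k\|B\|^2 .
$$

The inequality $H_k\succ0$ means that $\sum_jy_jy_j^*/w_j\preceq2I$. Therefore $\|\sum_jt_jy_j\|^2\le2\sum_jw_j|t_j|^2$ for all scalars $t_j$. Take $t_j=\xi_j^\top\psi_j$. Neither $Q_j$ nor $\psi_j$ depends on $\xi_j$, so (4.1), applied to $\xi_j$, concludes the proof. ∎

The second lemma is used for the lower bound. It shows that a random eigenvalue, placed among many distinct ones, is essentially seen only through its first moments.

**Lemma 4.2.** *For every $a\ge1$ there are constants $c_0,c,C>0$, depending only on $a$, with the following property. Let $N\ge2$, $0<\eta\le c_0$, $\eta\le r\le1$ and $nr^2\le c_0N$. Let*
$$
1\ge\ell_1\ge\dots\ge\ell_{N-1}\ge1-\eta,\qquad\ell_j-\ell_{j+1}\le a\eta/N .
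$$
*For $t\in(1-r,1]$, let $\mathrm Q_t$ be the law of a sample of size $n$ from $N(0,O\operatorname{diag}(\ell_1,\dots,\ell_{N-1},t)O^\top)$, where $O$ is a single Haar orthogonal matrix. If two probability measures $\pi,\pi'$ on $(1-r,1]$ have the same moments of order less than $K$, then*
$$
\operatorname{TV}\Bigl(\int\mathrm Q_t\,d\pi(t),\int\mathrm Q_t\,d\pi'(t)\Bigr)\le C\bigl(2^{-K/2}+e^{-cN}\bigr).
$$

*Proof.* Let $\Sigma_0=\operatorname{diag}(\ell_1,\dots,\ell_{N-1},\ell_{N-1})=I+G$, so that $\|G\|\le\eta$. Let $v$ be uniform on the unit sphere, and put $P_v=I-vv^\top$. By interlacing, the $j$-th eigenvalue of $P_v\Sigma_0P_v$ on $v^\perp$ is within $a\eta/N$ of $\ell_j$. Correcting these eigenvalues gives a symmetric matrix $E_v$, with $E_vv=0$ and $\|E_v\|\le a\eta/N$, such that
$$
\Sigma_v(t)=P_v\Sigma_0P_v+E_v+tvv^\top
$$
has spectrum exactly $\ell_1,\dots,\ell_{N-1},t$. A Haar rotation turns a sample from $N(0,\Sigma_v(t))$ into one of law $\mathrm Q_t$. So it suffices to compare the mixtures over $v$ and $t$ before rotation.

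We have
$$
\Sigma_v(t)-\Sigma_0=(t-1+\langle Gv,v\rangle)vv^\top-vv^\top G-Gvv^\top+E_v .
$$
Let $V$ be the $N\times2$ matrix $\Sigma_0^{-1/2}[v,\ Gv/\eta]$. Then, for complex $t$ as well,
$$
Y:=\Sigma_0^{-1/2}(\Sigma_v(t)-\Sigma_0)\Sigma_0^{-1/2}=VHV^\top+\widetilde E,
$$
with $\|V\|\le C$, $\|H\|\le C(|t-1|+\eta)$ and $\|\widetilde E\|\le C\eta/N$. We use primes for the same objects built from an independent $v'$ and a parameter $t'$. Put $\omega=\|V^\top V'\|$. Then $\omega\le C$, and concentration on the sphere gives $\mathbb P(\omega>u)\le Ce^{-cNu^2}$.

If $|t-1|,|t'-1|\le s$, where $\eta\le s\le2$, expanding the product gives
$$
|\operatorname{Tr}YY'|\le Cs^2(\omega^2+1/N),\qquad\|YY'\|_{HS}\le Cs^2(\omega+1/N).
$$
Set $\Psi(t,t')=\det(I-YY')$. Whenever $\|YY'\|_{HS}\le1/2$, the series of the logarithm yields
$$
|\log\Psi(t,t')|\le|\operatorname{Tr}YY'|+\|YY'\|_{HS}^2\le Cs^2(\omega^2+1/N). \tag{4.2}
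$$

For real $t,t'\in(1-r,1]$, the matrix $\Xi(t,t')=\Sigma_v(t)^{-1}+\Sigma_{v'}(t')^{-1}-\Sigma_0^{-1}$ is positive definite, and
$$
\Psi(t,t')=\det\Sigma_v(t)\,\det\Sigma_{v'}(t')\,\det\Xi(t,t')/\det\Sigma_0 .
$$
The inner product of the two Gaussian likelihood ratios under $N(0,\Sigma_0)^{\otimes n}$ is therefore $\Psi^{-n/2}$. With $\nu=\pi-\pi'$, the Cauchy–Schwarz inequality gives
$$
4\operatorname{TV}^2\le\mathbb E_{v,v'}\iint\Psi(t,t')^{-n/2}\,d\nu(t)\,d\nu(t'). \tag{4.3}
$$
We split this expectation according to whether $r^2\omega\le c_1$. The small constant $c_1$ is chosen first, and $c_0$ afterwards.

On $\{r^2\omega\le c_1\}$, inequality (4.2) applies with $s=2r$. So $t\mapsto\Psi^{-n/2}$ is holomorphic on $|t-1|\le2r$ and bounded there by $\exp(Cc_0(N\omega^2+1))$. This bound has expectation at most $C$. Since $\nu$ annihilates the Taylor polynomial of degree $K-1$, this event contributes at most $C2^{-K}$ to (4.3).

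The complementary event is empty unless $r^2\ge c_1/C$, in which case $n\le C'c_0N$. Put $u=1/t-1$ and $u'=1/t'-1$, which are non-negative. Then
$$
\Xi(t,t')=\Xi(1,1)+uvv^\top+u'v'v'^\top,\qquad0\prec\Xi(1,1)\preceq2I,
$$
so that
$$
\frac{\det\Xi(t,t')}{\det\Xi(1,1)}\ge\det\bigl(I+\tfrac u2vv^\top+\tfrac{u'}2v'v'^\top\bigr)\ge\frac{1-\langle v,v'\rangle^2}{4tt'} .
$$
By (4.2) with $s=\eta$, we have $\Psi(1,1)\ge1/2$. Hence $\Psi(t,t')\ge(1-\langle v,v'\rangle^2)/8$. Moreover, as $N\ge2n+2$,
$$
\mathbb E(1-\langle v,v'\rangle^2)^{-n}=\prod_{k=1}^n\frac{N-2k}{N-1-2k}\le2^n .
$$
By Cauchy–Schwarz, this event contributes at most $4^{n+1}\mathbb P(\omega>c_1)^{1/2}$. For $c_0$ small, this is at most $Ce^{-cN}$. ∎

### 4.2. Proof of Proposition 3.1

By projecting on the first $d$ eigenvectors and applying Fatou's lemma, we may assume that $\mathcal H=\mathbb R^d$ and that $\Sigma$ is invertible. Put $\xi_j=\Sigma^{-1/2}X_j$, $E_j=X_jX_j^\top-\Sigma$ and $\Phi(M)=\operatorname{Tr}f(M)$. Each cycle is a trace of a product of matrices $\Sigma+E_j$. Expanding these products gives the Hoeffding decomposition
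$$
U_n(f)-\Phi(\Sigma)=\sum_{k=1}^p\frac{(n-k)!}{n!}\sum_{j_1<\dots<j_k}D^k\Phi(\Sigma)[E_{j_1},\dots,E_{j_k}].
$$
Its terms are orthogonal, and centering each argument is an $L^2$ contraction. Since $k\le n/2$,
$$
\operatorname{Var}U_n(f)\le\sum_{k=1}^p\frac{(2/n)^k}{k!}\,\mathbb E|g_k|^2,\qquad g_k=D^k\Phi(\Sigma)[X_1X_1^\top,\dots,X_kX_k^\top]. \tag{4.4}
$$
For $k=1$ we have $g_1=X_1^\top f'(\Sigma)X_1$, so $\|g_1\|_{L^2}\le\sqrt\kappa\sum_j\lambda_j|f'(\lambda_j)|$.

Fix $k\ge2$ and $z\in\Gamma_k$, and write $B=B_z$ and $b=b_k(z)$. For $J\subset\{1,\dots,k-1\}$, define
$$
W_\emptyset=B,\qquad W_J=\sum_{j\in J}B\xi_j\xi_j^\top W_{J\setminus\{j\}} .
$$
Lemma 4.1, applied to each column, gives by induction
$$
\mathbb E\|W_J\|_{HS}^2\le|J|!\,(2\kappa b)^{|J|}\,b .
$$
Now take $J=\{1,\dots,k-1\}$ and set
$$
T_k(z)=\xi_k^\top W_J\xi_k=\sum_{j<k}(\xi_k^\top B\xi_j)(\xi_j^\top W_{J\setminus\{j\}}\xi_k).
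$$
In each summand, apply (4.1) first to $\xi_j$ and then to $\xi_k$. This gives
$$
\mathbb E|T_k(z)|^2\le(k-1)^2\kappa^2b^2(k-2)!\,(2\kappa b)^{k-2}\le k!\,(2\kappa b)^k .
$$

Finally, $D\Phi(M)[E]=\frac1{2\pi\mathrm i}\oint f'(z)\operatorname{Tr}[(z-M)^{-1}E]\,dz$. Differentiating $k-1$ more times gives
$$
g_k=\frac1{2\pi\mathrm i}\oint_{\Gamma_k}f'(z)T_k(z)\,dz .
$$
Minkowski's inequality and (4.4) conclude the proof. ∎

### 4.3. Proofs of Proposition 3.2 and Lemma 3.1

Let
$$
\widehat m(u)=\frac1n\sum_{l=1}^n\min\{\langle X_l,u\rangle^2,16\kappa\},\qquad\mathcal E=\{u:\langle(\Sigma+y)u,u\rangle\le2\}.
$$
Since $0\le t-\min\{t,16\kappa\}\le t^2/(64\kappa)$ for $t\ge0$, the bias of $\widehat m(u)$ as an estimator of $\langle\Sigma u,u\rangle$ is at most $1/16$ on $\mathcal E$. The function $t\mapsto\min\{t^2,16\kappa\}$ is $8\sqrt\kappa$-Lipschitz. Symmetrization and contraction give, for $C_0$ large,
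$$
\mathbb E\sup_{\mathcal E}|\widehat m-\mathbb E\widehat m|\le32\sqrt\kappa\Bigl(\frac2n\sum_j\frac{\lambda_j}{\lambda_j+y}\Bigr)^{1/2}\le\frac1{32}.
$$
By the bounded differences inequality, with the announced probability,
$$
|\widehat m(u)-\langle\Sigma u,u\rangle|\le1/8,\qquad u\in\mathcal E. \tag{4.5}
$$

Call $S$ admissible if $|\widehat m(u)-\langle Su,u\rangle|\le1/4$ whenever $\langle(S+y)u,u\rangle\le1$. Fix a dense sequence of non-negative operators of rank at most $r$. Take its first admissible element, or $S=0$ if there is none.

Assume (4.5). At most $r$ eigenvalues exceed $y/16$, so some element of the sequence satisfies $\|S-\Sigma\|\le y/8$, and this element is admissible. Now let $S$ be any admissible operator. Scale $u$ so that the larger of $\langle(S+y)u,u\rangle$ and $\langle(\Sigma+y)u,u\rangle$ equals $1$. The two quantities then differ by at most $3/8$, which proves (3.1). ∎

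We turn to Lemma 3.1. As $\kappa\ge3$, condition (2.1) is preserved by adding an independent centered Gaussian vector, and also by linear maps. With $T=(S+y)^{-1/2}$, the new covariance is $\Sigma'=T\Sigma T+\tau TST$.

The first summand has norm at most $2$ and $j$-th eigenvalue at most $\lambda_j/y$. The second has norm at most $1$ and rank at most $r$. This gives the first two bounds.

Since $\Sigma'-\tau=T(\Sigma-x)T$, the Courant–Fischer formula gives
$$
\mu_j-\tau=\max_{\dim V=j}\ \min_{u\in V\setminus\{0\}}\frac{\langle(\Sigma-x)u,u\rangle}{\langle(S+y)u,u\rangle}.
$$
With $\Sigma$ in place of $S$, the right side equals $(\lambda_j-x)/(\lambda_j+y)$. By (3.1), this replacement changes each quotient by a factor in $[1/2,2]$. The maps $t\mapsto\min\{t/2,2t\}$ and $t\mapsto\max\{t/2,2t\}$ are increasing, so the same holds for the max–min. ∎

### 4.4. Proof of Proposition 3.3

We choose a large constant $C_1$, then a small constant $\gamma<1$, then a large $n_0$. When $\rho$ is bounded below, $\widehat{\mathcal N}=0$ satisfies the claim, because $\mathcal N(x)\le Ci$. We may therefore assume that $n\ge n_0$ and that $\rho$ is smaller than a given constant.

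Put
$$
m=\min\{i,\lfloor\gamma n\rfloor\},\qquad y=2^\alpha Am^{-\alpha},\qquad r=\lceil17\alpha m/(\alpha-1)\rceil .
$$
On $\mathcal D$ we have $\sum_j\lambda_j/(\lambda_j+y)\le\sum_j\min\{1,(m/j)^\alpha\}\le r/17$. For $\gamma$ small, Proposition 3.2 applies to the first $n$ observations. Let $\Omega$ be the event (3.1), and condition on a first half of the sample for which it holds.

For $x\in I_i$ we have $\tau=x/y\le1$ and $\tau\asymp(m/i)^\alpha$. Let $f$ be the polynomial of Lemma A.1, with parameters $K,M$ specified below. Define $\widehat{\mathcal N}(x)=U_n(f)$, computed from the last $n$ observations transformed as in Lemma 3.1. Our choices will ensure that the resolution $\sigma$ of Lemma A.1 satisfies $\sigma\asymp\rho$.

**Bias and first-order term.** Put $\delta(t)=\min\{1,|t/\tau-1|\}$. Lemma 3.1 gives
$$
\delta(\mu_j)\ge\tfrac16\min\{1,|\lambda_j/x-1|\},\qquad\sum_j\min\{1,\mu_j/\tau\}\le r+\sum_j\min\{1,\lambda_j/x\}\le Ci .
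$$
Treating separately the indices with $\lambda_j\in[x/2,2x]$, we deduce that for $0<s\le1$,
$$
\sum_j\min\{1,\mu_j/\tau\}\bigl(1+\delta(\mu_j)/s\bigr)^{-2}\le C\Delta_s(x). \tag{4.6}
$$
By Lemma A.1(a), and since $\sigma\asymp\rho\ge cn^{-1/2}$,
$$
\Bigl|\sum_jf(\mu_j)-\mathcal N(x)\Bigr|+\frac1{\sqrt n}\sum_j\mu_j|f'(\mu_j)|\le C\Delta_\rho(x).
$$
It remains to bound the sum over $k\ge2$ in Proposition 3.1, which we call $R$. From now on, $B_z$ refers to the transformed covariance.

**The case $i>\gamma n$.** Here we use only $\mathrm P\in\mathcal D$. Take $M=0$ and $K=\lceil\frac18\log n\rceil$. Then $\sigma\asymp(i/m)^{\alpha/2}/\log n\asymp\rho$, and in particular $\sigma\le1$.

By Lemma 3.1, $\sum_j\mu_j^2\le Cm$. On the contour of Lemma A.1(b), for $k\le2K$, we therefore have $b_k(z)\le C(m+K)\le n/(64\kappa)$. Hence
$$
R\le CKe^{2K}\le C\sqrt n\le Ci\rho^2\le C\Delta_\rho(x).
$$

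**The case $i\le\gamma n$.** Now $\mathrm P\in\mathcal R$ and $2^{-\alpha}A^{-2}\le\tau\le1$. Set
$$
q=1+\frac i{\sqrt n},\qquad\eta=\frac{C_1q}{\sqrt n},\qquad L=1+\frac{\log q}{16},\qquad K=\Bigl\lceil\frac L\eta\Bigr\rceil,\qquad M=\Bigl\lceil\frac L{\eta^2}\Bigr\rceil .
$$
For $\gamma$ small and $n_0$ large, $\eta\le1/2$ and $\sigma\le1$. Also $M\le K^2$ and $\sigma\asymp\eta/L\asymp\rho$. The degree $p$ of $f$ is at most $6L/\eta^2\le6n/C_1^2\le n/2$.

For $k\le p$, let $\Gamma_k$ be the contour of Lemma A.1(c) with parameter
$$
\eta_k=\bigl(\eta^2+C_1^2k/(8n)\bigr)^{1/2}\le1 .
$$
On this contour, (4.6) and (3.2) give, with constants independent of $C_1$,
$$
\|B_z\|_{HS}^2\le C\eta^{-2}\Delta_\eta(x)\le C(\eta^{-2}+i/\eta)\le Cn/C_1,\qquad k\|B_z\|^2\le Ck/\eta_k^2\le Cn/C_1^2 .
$$
We fix $C_1$ so that $4\kappa b_k(z)/n\le1/16$.

The function $s\mapsto s^{-2}\Delta_s(x)$ is non-increasing and $\rho\le C\eta$. So we also have
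$$
b_k(z)\le(k+1)\|B_z\|_{HS}^2\le Ck\rho^{-2}\Delta_\rho(x).
$$
Finally $2M\eta_k^2+3K^2/M\le16L+k/2$, so that $\oint_{\Gamma_k}|f'|\,|dz|\le Cqe^{k/2}$. Combining these bounds,
$$
R\le\frac{Cq\,\Delta_\rho(x)}{n\rho^2}\sum_{k\ge2}k\,4^{2-k}e^{k/2}\le C\Delta_\rho(x),
$$
because $n\rho^2\asymp q^2/L^2\ge cq$. ∎

### 4.5. Proofs of the upper bound in Theorem 2.1 and of Proposition 2.1

We may assume that $2n$ observations are available. Write $\rho=\rho_{n,i}$. The estimator (3.3) stays in $I_i$, so the complement of $\Omega$ contributes at most $Ce^{-cn}\le C\rho$ to the relative risk.

Let $\mathrm P\in\mathcal R$. For $j\ge0$, put $G_j=I_i\cap[\lambda_{j+1},\lambda_j)$, with $\lambda_0=\infty$. On $G_j$ we have $\mathcal N=j$, and the length of $G_j$ is at most $Ci^{-\alpha-1}$.

The eigenvalues $\lambda_l$ that enter $\Delta_\rho$ are $ci^{-\alpha-1}$-separated, so the translates $G_j-\lambda_l$ have bounded overlap. Hence $\int_{G_j}\Delta_\rho\le C\rho\,i^{-\alpha}$, and by (3.2),
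$$
\int_{G_j}\Delta_\rho(x)^2\,dx\le C\rho(1+i\rho)\,i^{-\alpha}.
$$
At $x\in G_j$, the indicator defining $\widehat\lambda_i$ is wrong only if $|\widehat{\mathcal N}(x)-j|\ge|j-i+\frac12|$. Chebyshev's inequality and Proposition 3.3 give
$$
\mathbb E\Bigl[\frac{|\widehat\lambda_i-\lambda_i|}{\lambda_i}\mathbf 1_\Omega\Bigr]\le C\sum_{j\ge0}\min\Bigl\{\frac1i,\ \frac{\rho(1+i\rho)}{(j-i+\frac12)^2}\Bigr\}\le C\rho .
$$
For the last step, use the second term of the minimum if $i\rho\le1$. Otherwise split the sum at $|j-i|=i\rho$.

Now let $\mathrm P\in\mathcal D$ and $i\ge n$. Since $\mathcal N(x)$ is an integer, at most $2|\widehat{\mathcal N}(x)-\mathcal N(x)|$ of the indicators in (3.3) are wrong at $x$. At most $Ci$ eigenvalues enter $\Delta_\rho$. Therefore
$$
\sum_{i/2<j\le i}\mathbb E\bigl[|\widehat\lambda_j-\lambda_j|\mathbf 1_\Omega\bigr]\le C\int_{I_i}\Delta_\rho(x)\,dx\le C\rho\,i^{1-\alpha},
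$$
which proves Proposition 2.1. ∎

### 4.6. Proof of the lower bound in Theorem 2.1

We choose a small constant $\vartheta$ and then large constants $C_2,n_0$, all depending only on $\alpha$. Put $x=i^{-\alpha}$ and $\rho=\rho_{n,i}$.

The Hellinger affinity of $N(0,s)$ and $N(0,s')$ is $\cosh(\frac12\log(s/s'))^{-1/2}$. Consequently, two Gaussian samples of size $n$ whose covariances have the same eigenvectors, with eigenvalues $s_l$ and $s_l'$, satisfy
$$
\operatorname{TV}^2\le\frac n8\sum_l\log^2(s_l/s_l'). \tag{4.7}
$$

**Step 1: reductions.** If $i\le C_2\sqrt n$, take $\lambda_j=j^{-\alpha}$ and multiply $\lambda_i$ alone by $1+cn^{-1/2}$. For $c$ small, both laws are in $\mathcal R$. Inequality (4.7) and Le Cam's two-point method give the lower bound $cn^{-1/2}\asymp\rho$.

The minimax risk is non-increasing in $n$, which allows three further reductions.

- We may assume $n\ge n_0$.
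- If $(i/n)^{\alpha/2}>\log(en)$, we increase $n$ until this inequality first fails. At that point $\rho$ is still bounded below.
- If $n<i<n/\vartheta$, we replace $n$ by $i$.

Two cases remain:
$$
\text{(I)}\quad C_2\sqrt n\le i\le n,\qquad\qquad\text{(II)}\quad i\ge n/\vartheta\ \text{ and }\ (i/n)^{\alpha/2}\le\log(en).
$$

**Step 2: a perturbation with vanishing moments.** We construct an interval $J\ni x$, an integer $K$, and a function $g$ supported on $J$ and orthogonal to all polynomials of degree less than $K$, such that
$$
|g(t)|\le\frac{t^{-1-1/\alpha}}{8\alpha},\qquad H:=\int_x^\infty g\ge c\,i\rho . \tag{4.8}
$$

*Case (I).* Let $s=\vartheta i/n$ and $J=[x(1-s),x(1+s)]$. The number $is=\vartheta i^2/n$ is large when $C_2$ is. Choose $K\equiv1\pmod4$ with $K\asymp\log(is)$ and $2^{-K/2}\le(is)^{-2}$. For a small constant $c_2$, set
$$
g\bigl(x(1+s\cos\theta)\bigr)=c_2\,\frac ix\,\sin((K+1)\theta),\qquad0\le\theta\le\pi .
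$$
The orthogonality of the sine system gives the vanishing moments. Direct integration gives
$$
H=\frac{c_2\,is}2\Bigl(\frac1K+\frac1{K+2}\Bigr)\asymp i\rho,\qquad\int|g|\le Cis .
$$

*Case (II).* Let $m=\lfloor(\vartheta i/n)^{\alpha/2}\rfloor\ge1$ and $K=\lceil7\log(en)\rceil\ge7m$. For $t=\sin^2(\theta/2)\in[0,1]$, set
$$
g_0(t)=\Bigl(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\Bigr)^4\sin(2K\theta).
$$
The first factor is a polynomial in $t$ of degree $2m-2$, bounded by $\min\{1,(m^2t)^{-2}\}$. Since $dt=\frac12\sin\theta\,d\theta$, the function $g_0$ is orthogonal to polynomials of degree less than $K$.

The interval $[1/(2m),1/m]$ contains two consecutive zeros of $\sin(2K\theta)$. Between the corresponding values of $t$, the integral of $g_0$ has modulus at least $c/(mK)$. So one of these values, $t_*\asymp m^{-2}$, satisfies $|\int_{t_*}^1g_0|\ge c/(2mK)$. Put
$$
z=x/t_*,\qquad J=(0,z],\qquad g(t)=\pm c_2\frac ix\,g_0(t/z),
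$$
with the sign that makes $H$ positive. Up to absolute constants, $z$ is $(n/\vartheta)^{-\alpha}$.

We have $|g(t)|\le Cc_2x^{-1-1/\alpha}\min\{1,(x/t)^2\}$ and $H\ge c\,im/K$. As $\alpha>1$, this gives (4.8) for $c_2$ small. It also gives $\int|g|\le Ci\le Cn\log^2(en)$.

In both cases, $H$ and $H^2/\int|g|$ are as large as we wish once $C_2$ and $n_0$ are large.

**Step 3: two priors.** Let $g_+$ and $g_-$ be the positive and negative parts of $g$. They have equal mass. Put
$$
\bar h=\frac12\int_x^\infty|g|\le\frac i{16},\qquad\beta=\frac i{i-\bar h}\in[1,2],\qquad\ell_j=(\beta j)^{-\alpha}.
$$
Under the prior indexed by $\pm$, the spectrum consists of all the $\ell_j$ together with the points of a Poisson process of intensity $g_\pm$.

We select a block of the $\ell_j$. In case (I) it consists of those lying in $J$. In case (II) it consists of those lying in $[(1-c_0)z,z]$. Let $N-1$ be its size. The block and the Poisson points receive a Haar orthonormal basis of a fixed subspace of the corresponding dimension. The other $\ell_j$ receive fixed eigenvectors, orthogonal to all these subspaces. The observations are centered Gaussian with this covariance.

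After division by $\max J$, the block satisfies the assumptions of Lemma 4.2, with $a$ depending only on $\alpha$ and with $\vartheta$ small. Indeed, with constants independent of $\vartheta$:

- in case (I), $\eta=r=2s$, $N\asymp is$ and $nr^2=4\vartheta\,is$;
- in case (II), $\eta=c_0$, $r=1$ and $N\asymp c_0n/\vartheta$.

The number of Poisson points has the same law under both priors. Given this number, the points are i.i.d. with density proportional to $g_+$ or to $g_-$. Change their laws one at a time.

Given the other points, the full sample is obtained from the sample of Lemma 4.2 by appending independent coordinates and applying a Haar rotation to the finite-dimensional part. This operation does not increase total variation. So the distance between the two laws of the data is at most
$$
C\bigl(2^{-K/2}+e^{-cN}\bigr)\int|g|\le\frac1{10}. \tag{4.9}
$$

**Step 4: restoring the spacing.** Call $(\ell_{j+1},\ell_j]$ the $j$-th cell. By (4.8), each cell contains on average at most $1/4$ Poisson points. Order the points by their cell indices $j_1\le j_2\le\dots$, and move the $l$-th point to the midpoint of the cell with index
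$$
j_l'=\max_{k\le l}\,(j_k+l-k).
$$
These indices are strictly increasing, so each cell now contains at most one added point. The $l$-th gap of the new spectrum is $\ell_j-\ell_{j+1}$, or half of it, for some $j\in[l/2,l]$. Thus the new priors are supported on $\mathcal R$ when $A\ge A_0(\alpha)$.

Suppose that a point of cell $j$ is moved by at least $t\ge1$ cells. Then, for some $u\ge0$, the cells $j-u,\dots,j$ contain at least $t+u$ other points. By the Mecke formula, the other points again form a Poisson process of the same intensity. So the conditional probability of such a move is at most
$$
\sum_{u\ge0}\exp\bigl((e-1)(u+1)/4-t-u\bigr)\le Ce^{-t}. \tag{4.10}
$$

A move by $t$ cells changes the logarithm of the point by at most $\alpha(t+1)/j$. By (4.7), the expected squared total variation caused by all the moves is at most
$$
Cn\sum_{j:\ \text{cell }j\text{ meets }J}j^{-2}\le C\vartheta,
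$$
where $C$ depends only on $\alpha$. For $\vartheta$ small, this and (4.9) show that the laws of the data under the two new priors are at distance at most $3/10$.

**Step 5: separation.** Before the moves, $\mathcal N(x)$ has mean $i\pm H/2+O(1)$, by the choice of $\beta$. Its variance is at most $\int|g|$. By (4.10), the expected number of points that cross $x$ is bounded. Hence, with probability at least $9/10$, we have $\mathcal N(x)\ge i+H/4$ under the first new prior, and with the same probability $\mathcal N(x)<i$ under the second.

In the second case, $\lambda_i\le x$. In the first, the lower bound on the gaps and $H\le i$ give
$$
\lambda_i\ge x+cHi^{-\alpha-1}\ge x(1+2c_3\rho)
$$
for some constant $c_3>0$.

For any estimator, the two error probabilities of the test $\{\widehat\lambda_i>x(1+c_3\rho)\}$ add up to at least $7/10$. So under one of the priors, $|\widehat\lambda_i-\lambda_i|\ge c_3\rho x$ with probability at least $1/4$. Since $\lambda_i\le Ax$, the lower bound follows. ∎

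### 4.7. Proofs of the corollaries

In Corollary 2.1, necessity follows from Theorem 2.1. For sufficiency we may assume $i_n\ge n$, so that $\varepsilon=\rho_{n,i_n}^{1/2}$ tends to $0$.

Let $j_1=1$ and $j_{l+1}=\lceil(1+\varepsilon)j_l\rceil$. Estimate $\lambda_j$ by $\widehat\lambda_{j_l}$ for $j_l\le j<j_{l+1}$. On $\mathcal R$, these indices satisfy $|\lambda_{j_l}/\lambda_j-1|\le C\varepsilon$. Each dyadic interval contains at most $C/\varepsilon$ of the $j_l$. Summing over dyadic intervals, the expected maximal error is at most
$$
C\varepsilon+C\sum_{j_l\le i_n}\rho_{n,j_l}\le C\varepsilon+C\rho_{n,i_n}/\varepsilon\le C\varepsilon .
$$

For Corollary 2.2, form $q$ disjoint blocks of $\lfloor n/q\rfloor$ observations and take the median of the $q$ estimates. For $C$ large, Markov's inequality shows that each estimate computed from uncorrupted data violates the bound with probability at most $1/20$. By Hoeffding's inequality, more than $q/4$ of them do so with probability at most $e^{-2q/25}\le e^{-q/13}$. The corruption affects fewer than $q/4$ further blocks. ∎

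## Appendix A. Polynomial cut-offs

In this appendix all constants are absolute.

**Lemma A.1.** *Let $\tau=4(1-\cos\theta_0)\in(0,1]$ with $\theta_0\in(0,\pi/4)$, so that $\theta_0\asymp\sqrt\tau$. Let $K\ge1/\theta_0$ and $0\le M\le K^2$ be integers, and put $\sigma=1/(K\theta_0)$. There is a polynomial $f$ of degree at most $M+2K$, depending continuously on $\tau$, with $f(0)=0$ and the following properties.*

*(a) For $t\in[0,3]$, with $\delta(t)=\min\{1,|t/\tau-1|\}$,*
$$
|f(t)-\mathbf 1\{t>\tau\}|+\sigma\,t|f'(t)|\le C\min\{1,t/\tau\}\bigl(1+\delta(t)/\sigma\bigr)^{-2}.
$$

*(b) If $M=0$, there is a contour surrounding $[0,3]$, at distance at least $1$ from it, with $\oint|f'|\,|dz|\le CKe^{2K}$.*

*(c) If $M\ge1$ and $0<\eta\le1$, there is a contour surrounding $[0,3]$ on which $|z-t|\ge c\theta_0(|t-\tau|+\eta)$ for all $t\in[0,3]$, and for which*
$$
\oint|f'|\,|dz|\le C\exp(2M\eta^2+3K^2/M).
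$$

*Proof.* We use a damped Jackson kernel. Let
$$
D(\theta)=\frac{\sin(K\theta/2)}{K\sin(\theta/2)},\qquad\phi(\theta)=c_{K,M}\cos^{2M}(\theta/2)\,D(\theta)^4,\qquad\int_{-\pi}^\pi\phi=1 .
$$
Since $M\le K^2$, integrating over $|\theta|\le1/K$ shows that $c_{K,M}\le CK$. On $[-\pi,\pi]$ we have $|D|+|D'|/K\le C(1+K|\theta|)^{-1}$, and the derivative of $\cos^{2M}(\theta/2)$ is bounded by $\sqrt M\le K$. Hence
$$
\phi(\theta)+|\phi'(\theta)|/K\le CK(1+K|\theta|)^{-4}. \tag{A.1}
$$

Let $h$ be the convolution, on the circle, of $\phi$ with the indicator of $\{\theta_0<|\theta|\le\pi\}$. It is an even trigonometric polynomial, with
$$
h'(\theta)=\phi(\theta-\theta_0)-\phi(\theta+\theta_0).
$$
We define $f$ by $f(4(1-\cos\theta))=h(\theta)-h(0)$.

(a) Write $t=4(1-\cos\theta)$ with $\theta\in[0,\pi/2]$. Then $t/\tau\asymp(\theta/\theta_0)^2$ and $t|f'(t)|\le\theta|h'(\theta)|$.

If $\theta\le\theta_0/2$, the evenness of $\phi$ and (A.1) give $|h'(\theta)|\le CK^2\sigma^4\theta$. So both $|f(t)|$ and $t|f'(t)|$ are at most $C\sigma^2t/\tau$.

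If $\theta\ge\theta_0/2$, then (A.1) gives $h(0)\le C\sigma^3$ and
$$
|h(\theta)-\mathbf 1\{\theta>\theta_0\}|+\sigma\theta|h'(\theta)|\le C(1+K|\theta-\theta_0|)^{-3}.
$$
The claim follows because $K|\theta-\theta_0|\ge c\,\delta(t)/\sigma$.

(b) A curve $\theta=s+\mathrm iv(s)$, $s\in[-\pi,\pi]$, with $v$ even and positive, is mapped by $z=4(1-\cos\theta)$ to a simple closed contour around $[0,8]$. On it, $|f'(z)|\,|dz|=|h'(\theta)|\,|d\theta|$. For $t=4(1-\cos\varphi)$,
$$
|z-t|=8\,\Bigl|\sin\frac{\theta-\varphi}2\Bigr|\,\Bigl|\sin\frac{\theta+\varphi}2\Bigr|,\qquad|\sin(a+\mathrm ib)|^2=\sin^2a+\sinh^2b . \tag{A.2}
$$
Moreover $|D(a+\mathrm ib)|^4\le e^{2K|b|}$. Taking $v\equiv1$ proves (b).

(c) Put $u=\bigl||s|-\theta_0\bigr|$ and $v=\eta+u/8\le2$. By symmetry, consider $s\ge0$. For $\varphi\in[0,\pi/2]$, the second sine in (A.2) has modulus at least $c(s+v)\ge c\theta_0/8$. The first has modulus at least
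$$
c(|s-\varphi|+v)\ge c(\eta+|\varphi-\theta_0|/8).
$$
Since $|t-\tau|\le4|\varphi-\theta_0|$, this gives the distance bound.

The real parts of $\theta\pm\theta_0$ are at distance at least $u$ from $2\pi\mathbb Z$. Therefore
$$
\Bigl|\cos\frac{\theta\pm\theta_0}2\Bigr|^2\le1-\frac{u^2}{\pi^2}+\frac{v^2}2\le\exp\Bigl(\eta^2-\frac{u^2}{12}\Bigr),
$$
and
$$
|h'(\theta)|\le CK\exp\bigl(M\eta^2+2K\eta-Mu^2/12+Ku/4\bigr).
$$
Using $Ku/4\le Mu^2/24+K^2/M$ and integrating over $s$, we obtain
$$
\oint|f'|\,|dz|\le\frac{CK}{\sqrt M}\exp\bigl(M\eta^2+2K\eta+K^2/M\bigr).
$$
The inequalities $2K\eta\le M\eta^2+K^2/M$ and $K/\sqrt M\le e^{K^2/M}$ complete the proof. ∎

## References

[1] P. Abdalla, N. Zhivotovskiy. Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

[2] A. Bakshi, A. V. Singh, X. Tan. Optimal spectrum estimation. arXiv:2609.30171.

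[3] D. Barzilai, O. Shamir. Simple relative deviation bounds for covariance and Gram matrices. arXiv:2410.05754.

[4] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41 (2012).

[5] T. T. Cai, Z. Ma, Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields* 161 (2015).

[6] M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP* (2016).

[7] I. Giulini. Robust Principal Component Analysis in Hilbert spaces. arXiv:1606.00187.

[8] P. Hall, J. Horowitz. Methodology and convergence rates for functional linear regression. *Ann. Statist.* 35 (2007).

[9] M. Jirak, M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. arXiv:1802.02869.

[10] V. Koltchinskii. Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.

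[11] W. Kong, G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45 (2017).

[12] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113 (1999).

[13] R. I. Oliveira, Z. F. Rico. Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. *Ann. Statist.* 52 (2024).

[14] D. Ostrovskii, A. Rudi. Affine invariant covariance estimation for heavy-tailed distributions. arXiv:1902.03086.

[15] A. M. Ostrowski. A quantitative formulation of Sylvester's law of inertia. *Proc. Natl. Acad. Sci. USA* 45 (1959).

[16] N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41 (2013).

[17] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47 (2019).
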